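# The Cost of Limited Coverage in Index Coding for Sparse Cellular Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a cellular network, each receiver hears only some of the senders. This paper studies how much this increases the optimal index codelength when there are many senders. We consider $n$ receivers with distinct demands, each having a home sender that stores its wanted message and its side information. Coverage is measured by distance in the message graph.

For every finite field and every $\varepsilon>0$, we construct arbitrarily large networks of bounded degree that have a scalar linear code of length at most $\varepsilon n$ under full coverage. With coverage radius $c\log n$, for a constant $c>0$, no zero-error code for these networks saves anything, whether it is linear or not. Saving a constant fraction requires some receiver to hear $n^{\Omega(1)}$ senders, however they are chosen.

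For scalar linear codes over a fixed field, we also prove two further results. For every degree bound of at least three, the worst-case cost of radius $\rho$ is $\Theta(n\min\{1,\log(n/\rho)/\rho\})$, for $\rho$ up to a constant fraction of $n$. For a random storage pattern of bounded degree, radius one costs only $O(n/\log n)$ with high probability, even if the side information is chosen afterwards.

## I. Introduction

Index coding, which goes back to Birk and Kol [1], uses the side information of receivers to shorten an error-free broadcast. For one sender, the optimal scalar linear codelength is the minimum rank of a matrix that fits the side information graph [2]. The problem was later extended to several senders, each storing some of the messages [3]–[5]. In those works, every receiver hears every sender.

Kim and No [6] removed this assumption and introduced the cellular problem. For two senders, they expressed the optimal binary linear codelength through a fitting matrix. Their formula has an additional term $\dim(V_1\cap V_2)$, which counts the combinations that both senders must transmit. From it, they obtained a condition under which limited coverage costs nothing.

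With many senders, the corresponding question is whether it is enough to hear the nearby ones. Consider a ring in which sender $i$ stores $x_{i-1},x_i$, and receiver $i$ knows $x_{i-1}$ and wants $x_i$. Under full coverage, $n-1$ of the differences $x_i-x_{i-1}$ suffice, because the remaining receiver can add them all. With short coverage, this saving is lost. However, the loss is only one transmission for the whole ring. One might therefore expect that, if storage and side information are local and of bounded size, the loss per receiver tends to zero as the radius grows, uniformly in the size of the network.

Locality has been studied for a single sender, where the number of symbols read by a receiver is limited. Haviv and Langberg [7] proved lower bounds for linear codes on dense random graphs. Natarajan *et al.* [8] found trade-offs between rate and locality for cycles and other families. Our setting differs because the encoders and the decoders are both local. In the networks considered here, either restriction alone costs nothing for scalar linear codes.

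In this paper, we show that the expectation above is false and determine how far it fails. Throughout, each receiver has a home sender that stores its wanted message and its side information.

1. In some networks of bounded degree, the codelength is at most $\varepsilon n$ under full coverage and exactly $n$ at radius $c\log n$. The lower bound holds for all zero-error codes over all finite alphabets. If each receiver hears at most $h$ senders, chosen anywhere, the saving is $O(n\log h/\log n)$ (Theorem 3).
2. For scalar linear codes over a fixed field, the worst-case cost of radius $\rho$ is $\Theta(n\min\{1,\log(n/\rho)/\rho\})$, for $\rho$ up to a constant fraction of $n$. Senders storing three messages already attain this order (Theorem 4).
3. For the same codes, the expectation is true when the message graph grows subexponentially (Theorem 1). For random storage of bounded degree, radius one is asymptotically optimal with high probability (Theorem 2).

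The lower bounds use Tanner codes on graphs of large girth whose dimension is much larger than a count of constraints predicts. We do not claim that the existence of such codes is new. Kopparty and Tamo [9] exceeded the count on graphs of growing degree. Cao [10, Lemma 4.1 and Theorem 5.1] did so over $\mathbb F_{4096}$, with constant degree and logarithmic girth, in order to separate network coding from routing. We need a weaker dimension estimate in every characteristic, and we include a short proof of it. The competitor here is an arbitrary code with limited coverage, so a different converse is needed. Ours runs the code on delayed copies of the messages, in the spirit of covering arguments in distributed computing [11].

Section II formulates the problem. Section III gives the encoding procedures, and Section IV gives the converse. Section V constructs the networks that need large coverage, and Section VI concludes.

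## II. Preliminary

### A. Notations

Let $[n]=\{1,\ldots,n\}$, and let $\mathbf x_B$ be the restriction of a vector $\mathbf x$ to $B\subseteq[n]$. For a subspace $\mathcal C\subseteq\mathbb F_q^n$, let $\mathcal C_B$ be its projection on $B$. Let $\mathcal C_B^\perp$ be the space of linear forms in $\mathbf x_B$ that vanish on $\mathcal C$. Logarithms are natural unless a base is shown.

### B. Problem Formulation

There are $n$ messages and $n$ receivers. Receiver $i$ wants $x_i$ and knows $\mathbf x_{\mathcal X_i}$, where $i\notin\mathcal X_i$. These sets form the side information graph $\mathcal G$. Sender $s$ stores the messages in $M_s$, and $M=(M_s)$. A *coverage* $R=(S_1,\ldots,S_n)$ specifies the set $S_i$ of senders heard by receiver $i$.

**Definition 1.** A $(\mathcal G,M,R)$-IC over a finite alphabet $\Sigma$, with $|\Sigma|\ge2$, consists of encoders $E_s:\Sigma^{M_s}\to\mathcal Y_s$ with the following property. For all $\mathbf x\in\Sigma^n$, each $x_i$ is determined by $\mathbf x_{\mathcal X_i}$ and the sub-codewords $E_s(\mathbf x_{M_s})$, $s\in S_i$. Its codelength is $\sum_s\log|\mathcal Y_s|/\log|\Sigma|$.

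Let $\beta(\mathcal G,M,R)$ be the infimum of the codelength over all alphabets and codes. This includes vector and nonlinear codes. Let $N^q_{\rm opt}(\mathcal G,M,R)$ be the optimal codelength of scalar linear codes over $\mathbb F_q$. We omit $R$ when every receiver hears every sender.

**Definition 2.** The network $(\mathcal G,M)$ is *homed* if each receiver $i$ has a *home sender* $s$ with $\{i\}\cup\mathcal X_i\subseteq M_s$. A homed network is *$\Delta$-sparse* if each sender stores at most $\Delta$ messages and each message is stored by at most $\Delta$ senders.

The *message graph* $U$ joins two messages if some sender stores both [3], [6]. The *storage graph* $H$ is the bipartite graph joining each sender $s$ to the messages in $M_s$.

**Definition 3.** In the coverage $R^\rho$ of integer radius $\rho$, receiver $i$ hears every sender that stores a message within distance $\rho$ of $i$ in $U$. The *cost* of this coverage is
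$$P^q_\rho(\mathcal G,M)=N^q_{\rm opt}(\mathcal G,M,R^\rho)-N^q_{\rm opt}(\mathcal G,M).$$
The enlarged storage $M^\rho$ gives sender $s$ all messages within distance $\rho$ of $M_s$ in $U$.

Both $R^\rho$ and $M^\rho$ refer to the original graph $U$. They correspond to distance at most $2\rho+1$ in $H$.

An $n\times n$ matrix $A$ *fits* $\mathcal G$ if $A_{ii}=1$ and $A_{ij}=0$ for $j\notin\{i\}\cup\mathcal X_i$. The following is known from [2] and [6, Proposition 1].

**Claim 1.** For a homed network, $N^q_{\rm opt}(\mathcal G,M)$ is the minimum rank of a matrix over $\mathbb F_q$ that fits $\mathcal G$.

Indeed, this rank is the optimum for one sender storing all messages. It is attained by choosing a basis among the rows and letting home senders transmit the corresponding entries of $A\mathbf x$.

## III. Encoding Procedures of $(\mathcal G,M,R^\rho)$-IC

In this section, we give three situations in which limited coverage costs little.

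### A. Full Storage and Slow Growth

By Claim 1, local storage alone costs nothing. The same is true of local coverage alone.

**Proposition 1.** If every sender of a homed network is given all messages, the codelength $N^q_{\rm opt}(\mathcal G,M)$ is attained with the original coverage $R^1$.

*Proof:* Let $A$ be a fitting matrix of minimum rank, and let $J$ index a basis among its columns. There are linear forms $y_j$, $j\in J$, such that $(A\mathbf x)_i=\sum_{j\in J}A_{ij}y_j(\mathbf x)$ for all $i$. Let the home sender of $j$ transmit $y_j(\mathbf x)$. Receiver $i$ needs it only if $j\in\{i\}\cup\mathcal X_i$, and in that case it hears this sender. ∎

The next procedure uses the standard method of region growing [12].

**Theorem 1.** Let $(\mathcal G,M)$ be homed, let $\rho\ge4$, and put $k=\lfloor\rho/4\rfloor$. If each ball of radius $\rho$ in $U$ has at most $v$ messages, then
$$P^q_\rho(\mathcal G,M)\le\frac nk\log\Big(1+\frac vk\Big).$$

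*Proof:* Put $\lambda=(1+v/k)^{1/k}$. Choose a message, and let $B_j$ be its ball of radius $j$. Some $j\in\{k,\ldots,2k-1\}$ satisfies $|B_{j+1}|\le\lambda|B_j|$. Otherwise, $B_{k+1}\ne B_k$ would give $|B_k|\ge k$, and then $|B_{2k}|>\lambda^kk>v$.

Call $B_j$ a cluster and put $B_{j+1}\setminus B_j$ into a set $W$. Delete $B_{j+1}$ and repeat in the remaining graph. At each step, at most a fraction $1-1/\lambda\le\log\lambda$ of the deleted messages enters $W$. Thus $|W|\le n\log\lambda$.

Let $A$ be a fitting matrix of minimum rank. Distinct clusters are not adjacent in $U$, while every side information arc is an edge of $U$. Hence the principal submatrix of $A$ on the union of the clusters is block diagonal, and the ranks of its blocks sum to at most $\operatorname{rank}A$.

Encode each block as in Claim 1, and send the messages in $W$ uncoded. Each cluster has diameter at most $\rho$, so its receivers hear all senders used for it. ∎

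Thus the cost per receiver tends to zero whenever $\log v=o(\rho)$. For example, $v=O(\rho^2)$ in a hexagonal layout with boundedly many receivers per cell and storage in nearby cells. The cost is then $O(n\log\rho/\rho)$.

### B. Random Storage

A random sparse network can grow exponentially, in which case Theorem 1 does not show that the cost vanishes. Nevertheless, radius one is enough.

**Definition 4.** Partition the messages into *bundles* of at most $\Delta$ messages. Give each bundle $b$ a number $d_b\in[\Delta]$ of sockets, and each sender $s$ a number $d_s\in[\Delta]$ of sockets, with $\sum_bd_b=\sum_sd_s=D$. A *random storage* matches the two sets of sockets by a uniformly random bijection. Each sender stores the bundles matched to it.

For a subspace $\mathcal C\subseteq\mathbb F_q^n$, put
$$\chi(\mathcal C)=\sum_s\dim\mathcal C_{M_s}-\sum_b(d_b-1)\dim\mathcal C_b. \tag{1}$$

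**Lemma 1.** Suppose that $(\mathcal G,M)$ is homed, $A$ fits $\mathcal G$, and $\mathcal C\subseteq\ker A$. Then $N^q_{\rm opt}(\mathcal G,M,R^1)\le n-\chi(\mathcal C)$.

*Proof:* For each bundle $b$, one sender storing it transmits a basis of $\mathcal C_b^\perp$. Each sender $s$ then transmits forms that extend a basis of $\bigoplus_{b\subseteq M_s}\mathcal C_b^\perp$ to a basis of $\mathcal C_{M_s}^\perp$. The codelength is
$$\sum_b(|b|-\dim\mathcal C_b)+\sum_s\Big(\sum_{b\subseteq M_s}\dim\mathcal C_b-\dim\mathcal C_{M_s}\Big)\le n-\chi(\mathcal C).$$
A receiver $i$ with home sender $s$ hears every sender that stores a bundle of $M_s$. It therefore learns all forms in $\mathcal C_{M_s}^\perp$, and row $i$ of $A$ is one of them. ∎

The next lemma combines the pinning of coordinates, as used for random matrices in [13], with a count of labelings of the kind used in [14]. It must hold for all subspaces at once, because the side information may depend on the storage.

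**Lemma 2.** Fix $q$ and $\Delta$, and let $n\ge2$. With probability at least $1-2^{-n}$, every subspace $\mathcal C\subseteq\mathbb F_q^n$ has a subspace $\mathcal C'$ with
$$\chi(\mathcal C')\ge\dim\mathcal C-O(n/\log n).$$
The implied constant depends only on $q$ and $\Delta$.

*Proof:* We may assume that $n$ is large. Put $k=\lfloor(\log_qn)/(2\Delta)\rfloor$ and $\eta=q^{-k\Delta}\ge n^{-1/2}$. Pad each bundle with zero coordinates, so that its values lie in $\mathbb F_q^\Delta$.

First, we count labelings. A *pattern* $\mathcal L$ consists of subspaces $\mathcal L_b\subseteq\mathbb F_q^\Delta$ and $\mathcal L_s\subseteq(\mathbb F_q^\Delta)^{d_s}$ for all bundles and senders. Since $D\le\Delta n$, there are $2^{O(n)}$ patterns. Define $\chi(\mathcal L)$ from their dimensions as in (1).

A *labeling* of $\mathcal L$ chooses $X_b\in\mathcal L_b^k$ and $X_s\in\mathcal L_s^k$. It gives every socket a value in $(\mathbb F_q^\Delta)^k$. Let $\nu(y)$ be the fraction of bundle sockets with value $y$. Call the labeling *spread* if
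$$\frac1D\sum_bd_b\,q^{k\dim\mathcal L_b}\,\nu(X_b)\le4. \tag{2}$$
Call it *consistent* if matched sockets have equal values. A fixed spread labeling is consistent with probability at most
$$\frac{\prod_y(D\nu(y))!}{D!}\le3^D\prod_b\nu(X_b)^{d_b}\le12^Dq^{-k\sum_bd_b\dim\mathcal L_b}.$$
The first inequality uses $D!\ge(D/3)^D$. The second follows from (2) and the inequality of arithmetic and geometric means.

Let $Z_{\mathcal L}$ be the number of consistent spread labelings. Multiplying by the number of labelings gives $\mathbb EZ_{\mathcal L}\le12^Dq^{k\chi(\mathcal L)}$. By Markov's inequality and a union bound, with probability at least $1-2^{-n}$,
$$Z_{\mathcal L}\le2^{O(n)}q^{k\chi(\mathcal L)}\quad\text{for every pattern }\mathcal L. \tag{3}$$
Fix a storage satisfying (3), and let $\mathcal C$ be any subspace.

Next, we choose $\mathcal C'$. Draw bundles $b,b',b_1,b_2,\ldots$ independently, with probabilities proportional to their numbers of sockets. Call $(b,b')$ *dependent* for $\mathcal C$ if
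$$\dim\mathcal C_{b\cup b'}<\dim\mathcal C_b+\dim\mathcal C_{b'}.$$
Equivalently, requiring vectors to vanish on $b$ reduces the projection on $b'$.

Let $\mathcal C^{(j)}$ consist of the vectors of $\mathcal C$ that vanish on $b_1,\ldots,b_j$, and put $\mu_j=\mathbb E\dim\mathcal C^{(j)}_{b'}$. Then $\mu_j-\mu_{j+1}$ is at least the probability that $(b_{j+1},b')$ is dependent for $\mathcal C^{(j)}$. Since $0\le\mu_j\le\Delta$, this probability is at most $\eta$ for some $j<\Delta/\eta$. Fixing suitable $b_1,\ldots,b_j$ gives a subspace $\mathcal C'$ of codimension at most $\Delta^2\sqrt n$ in $\mathcal C$. For this subspace, a random pair is dependent with probability at most $\eta$.

Finally, the projections of $\mathcal C'$ define a pattern $\mathcal L$ with $\chi(\mathcal L)=\chi(\mathcal C')$. Distinct $k$-tuples of vectors of $\mathcal C'$ give distinct consistent labelings. Choose such a tuple uniformly. If $(b,b')$ is not dependent, then $X_b$ and $X_{b'}$ are independent, so
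$$\Pr[X_b=X_{b'}]\le q^{-k\dim\mathcal L_b}.$$
The left side of (2) therefore has expectation at most $1+\eta q^{k\Delta}=2$. At least half of the tuples are spread, which gives $Z_{\mathcal L}\ge\frac12q^{k\dim\mathcal C'}$. Comparison with (3) yields $\dim\mathcal C'\le\chi(\mathcal C')+O(n/k)$. ∎

**Theorem 2.** Fix $q$ and $\Delta$, and let $M$ be a random storage of $n\ge2$ messages. With probability at least $1-2^{-n}$, every $\mathcal G$ for which $(\mathcal G,M)$ is homed satisfies
$$P_1^q(\mathcal G,M)=O(n/\log n).$$
The implied constant depends only on $q$ and $\Delta$.

*Proof:* Let $A$ be a fitting matrix of minimum rank. Apply Lemma 2 to $\ker A$, and then apply Lemma 1 to the resulting subspace. The codelength is at most $\operatorname{rank}A+O(n/\log n)$. Claim 1 completes the proof. ∎

## IV. Properties of Graded Networks

We now turn to lower bounds. The following lemma shows that a code saves nothing if its messages can be delayed so that all side information refers to later times.

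For $i\in I\subseteq[n]$, consider the subgraph of $H$ induced by $S_i\cup I$. Let $S_i(I)$ be the set of senders in its connected component containing $i$.

**Lemma 3.** Let $I\subseteq[n]$, and let $w(s,j)$ be an integer for each $j\in M_s$. Suppose that for each $i\in I$ there is an integer function $\varphi_i$ on the senders and messages such that:

1. $\varphi_i(j)=\varphi_i(s)+w(s,j)$ for $s\in S_i(I)$ and $j\in M_s\cap I$;
2. $\varphi_i(i)=0$, and $\varphi_i(j)>0$ for $j\in\mathcal X_i\cap I$.

Then $\beta(\mathcal G,M,R)\ge|I|$.

*Proof:* Take any code, and fix all messages outside $I$ to a symbol $0\in\Sigma$. Receiver $i\in I$ can then decode using only the senders in $S_i(I)$. To see this, replace by $0$ all messages stored by its other senders. Those sub-codewords become constant, while $x_i$ and the sub-codewords of $S_i(I)$ do not change. The receiver can make the same replacement in its side information.

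Now take arbitrary symbols $x_{j,\tau}$ for $j\in I$ and $\tau\in[L]$. Put $x_{j,\tau}=0$ for all other $j\in[n]$ and $\tau\in\mathbb Z$. Define
$$Y_{s,\tau}=E_s\big((x_{j,\tau+w(s,j)})_{j\in M_s}\big).$$
Let $w_0=\max|w(s,j)|$. For each sender, at most $L+2w_0$ of these symbols are nonconstant.

By 1), the symbols $Y_{s,\tau+\varphi_i(s)}$, $s\in S_i(I)$, are sub-codewords of the single message vector $(x_{j,\tau+\varphi_i(j)})_j$. By 2), the decoder of receiver $i$ recovers $x_{i,\tau}$ from them and from symbols with times later than $\tau$. Downward induction on $\tau$ shows that the $Y_{s,\tau}$ determine all the $x_{j,\tau}$. Hence
$$|\Sigma|^{L|I|}\le\prod_s|\mathcal Y_s|^{L+2w_0}.$$
Letting $L\to\infty$ proves the lemma. ∎

Given such integers $w(s,j)$, assign a weight to each walk in $H$. A step from $s$ to $j$ contributes $w(s,j)$, and the reverse step contributes $-w(s,j)$.

**Definition 5.** A homed network is *$\gamma$-graded* if the integers can be chosen so that:

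1. every closed walk of length less than $\gamma$ has weight zero;
2. $w(s,j)>w(s,i)$ whenever $s$ is the home sender of $i$ and $j\in\mathcal X_i$.

**Corollary 1.** Let $(\mathcal G,M)$ be $\gamma$-graded, and let $8\rho+4<\gamma$.

1. $\beta(\mathcal G,M^\rho,R^\rho)=\beta(\mathcal G,M,R^\rho)=n$.
2. Let $R$ be any coverage. If $S_i(I)$ lies within distance $2\rho+1$ of $i$ in $H$ for every $i\in I$, then $\beta(\mathcal G,M,R)\ge|I|$.

*Proof:* All walks of length at most $4\rho+2$ from a vertex $a$ to a vertex $b$ have the same weight. Denote it by $w(a,b)$. In particular, this defines $w(s,j)$ for $j\in M_s^\rho$.

Put $\varphi_i=w(i,\cdot)$ where it is defined, and $\varphi_i=0$ elsewhere. Concatenating walks from $i$ to $s$ and from $s$ to $j$ gives condition 1) of Lemma 3. The walk through the home sender gives condition 2). Both lower bounds follow, and uncoded transmission has length $n$. ∎

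**Definition 6.** Let $\Gamma$ be a directed multigraph without loops. Its *arc network* has one message for each arc and one sender for each vertex. A sender stores all incident arcs. The receiver of an arc has the tail of that arc as its home sender and knows all arcs entering this tail.

We use two properties of arc networks.

First, call a cycle of the underlying undirected multigraph *balanced* if it has equally many forward and backward arcs. If all cycles with fewer than $g$ arcs are balanced, then the arc network is $2g$-graded. Indeed, $H$ is the subdivision of $\Gamma$, and we may take $w(s,j)=1$ at the head of $j$ and $w(s,j)=0$ at its tail.

Second, attach to each vertex a linear map from the values on its entering arcs to the values on its leaving arcs. Call an assignment to the arcs *stationary* if it satisfies all these maps. There is one equation for each arc, and these equations are the rows of a fitting matrix. By Claim 1,
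$$N^q_{\rm opt}(\mathcal G,M)\le n-\dim\{\text{stationary assignments}\}. \tag{4}$$

**Example 1.** The ring in Section I is the arc network of a directed $n$-cycle. It is $2n$-graded, so no code saves anything when $8\rho+4<2n$. With identity maps, the stationary assignments are the constant ones, and (4) gives $n-1$.

## V. Cellular Networks That Need Large Coverage

To improve on Example 1, we need a graph without short unbalanced cycles whose stationary assignments have dimension proportional to its size.

### A. A Code on a Graph of Large Girth

The graph below is defined by products of shears, and its girth is bounded through their trace, as in [10]. The codewords also come from a surface, as they do there. To find them, we use the contraction of degrees under Cartier operators, which is familiar from the proof of Christol's theorem [15].

**Lemma 4.** Let $r\ge4$ be a prime power, let $Q=r^2$, and let $m$ be an odd positive integer. There is a bipartite multigraph $B$ with the following properties.

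1. Each side has $Q^{2m}-1$ vertices, and no cycle is shorter than $2m$.
2. The edges have labels $a\in\mathbb F_Q$, and each label occurs once at each vertex.
3. Consider the assignments of elements of $\mathbb F_Q$ to the edges that are polynomials of degree at most $12r$ in $a$ at each left vertex, and in $a^r$ at each right vertex. They form a space of dimension at least $Q^{2m}-1$.

*Proof:* Write $F=\mathbb F_Q$, and let $z^{(r)}$ denote the entrywise $r$th power of $z$. Let $T$ be the companion matrix of an irreducible polynomial of degree $m$ over $\mathbb F_r$. Since $m$ is odd, $F[T]$ is a field of degree $m$ over $F$. Put
$$g_+(u)=\begin{pmatrix}I&uI\\0&I\end{pmatrix},\qquad g_-(u)=\begin{pmatrix}I&0\\uT&I\end{pmatrix},\qquad g(u)=g_+(u)g_-(u).$$
The entries of $g$ and $g^{-1}$ are polynomials over $\mathbb F_r$ of degree at most two. In particular, $g(u)^{(r)}=g(u^r)$.

Both sides of $B$ are copies of $F^{2m}\setminus\{0\}$. An edge labeled $a$ joins the left vertex $\xi$ to the right vertex $\xi'$ if $\xi^{(r)}=g(a)\xi'$. This gives 2).

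*Step 1: Girth.* Let a cycle have labels $a_1,\ldots,a_{2\ell}$. Cyclically consecutive labels are distinct, and the matrix
$$g(a_1)g(a_2)^{-1}\cdots g(a_{2\ell-1})g(a_{2\ell})^{-1}$$
fixes a nonzero vector. As a $2\times2$ matrix over $F[T]$, it has determinant one and hence trace two.

This matrix is conjugate to $\prod_{j=1}^\ell g_-(\alpha_j)g_+(\alpha'_j)$, where $\alpha_j=a_{2j-1}-a_{2j}$ and $\alpha'_j=a_{2j+1}-a_{2j}$, with cyclic indices. Its trace is a polynomial in $T$ of degree $\ell$, with leading coefficient $\prod_j\alpha_j\alpha'_j\ne0$. Therefore $\ell\ge m$, which proves 1).

*Step 2: A surface.* Let $K\supseteq F$ be algebraically closed and complete for a nontrivial non-archimedean absolute value. Nonzero elements of $F$ have absolute value one. Fix a value $\theta>1$ of the absolute value, and use maximum norms for vectors and matrices. For $p=(u,v)$, define
$$J(p)=\begin{pmatrix}0&g(v)\\g(u)^{-1}&0\end{pmatrix},\qquad 
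X=\{(p,z)\in K^2\times K^{4m}:|p|\le\theta,\ z=J(p)z^{(r)}\}.$$
On $X$, both $J(p)$ and its inverse have norm at most $\theta^2$. Thus $|z|^r\le\theta^2|z|$, which implies $|z|^r\le\theta^3$. Every polynomial $f\in F[p,z]$ therefore has a finite value $\|f\|=\sup_X|f|$.

Fix $(p,z)\in X$. Consider the power series in $\delta=(\delta_1,\delta_2)$ that converge for $|\delta|\le\theta^{-5}$. They are complete for the norm
$$\Big|\sum c_{ij}\delta_1^i\delta_2^j\Big|=\max_{i,j}|c_{ij}|\theta^{-5(i+j)}.$$
By the maximum principle [16, Section 2.2], this norm equals the supremum on $|\delta|\le\theta^{-5}$.

On vectors $\zeta$ of such series with $|\zeta|\le\theta^{-1}$ and $\zeta(0)=0$, consider the map
$$\zeta\longmapsto\big(J(p+\delta)-J(p)\big)z^{(r)}+J(p+\delta)\zeta^{(r)}.$$
The first term has norm at most $\theta^{-4}\theta^3=\theta^{-1}$, and the second has norm at most $\theta^{2-r}$. The map thus preserves this set. Since $r$th powers are additive, it is a contraction with factor at most $\theta^{3-r}<1$. Its fixed point satisfies
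$$z+\zeta=J(p+\delta)(z+\zeta)^{(r)}.$$
Hence $(p+\delta,z+\zeta(\delta))\in X$ for $|\delta|\le\theta^{-5}$. Consequently,
$$f(p+\delta,z+\zeta(\delta))=\sum c_{ij}\delta_1^i\delta_2^j,\qquad |c_{ij}|\le\|f\|\,\theta^{5(i+j)}. \tag{5}$$
The exponent in this bound does not depend on $m$.

*Step 3: Reducing the norm.* Substitute $z=J(p)z^{(r)}$ in $f$, and group the exponents of $u$ and $v$ modulo $r$. Since $F$ is perfect, this gives polynomials $f_{ij}\in F[p,z]$ such that
$$f=\sum_{0\le i,j<r}u^iv^jf_{ij}^{\,r} \tag{6}$$
whenever $z=J(p)z^{(r)}$. Put $\Lambda f=f_{00}$.

Apply (6) to the series in (5). Modulo $\delta_1^r$ and $\delta_2^r$, the $r$th power of a series is constant. We obtain the polynomial identity
$$\sum_{i,j<r}c_{ij}\delta_1^i\delta_2^j=\sum_{i,j<r}(u+\delta_1)^i(v+\delta_2)^jf_{ij}(p,z)^r.$$
Evaluate it at $\delta=-p$. By (5), this gives $|\Lambda f(p,z)|^r\le\|f\|\theta^{12(r-1)}$. Since $(p,z)$ was arbitrary,
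$$\theta^{-12}\|\Lambda f\|\le\big(\theta^{-12}\|f\|\big)^{1/r}. \tag{7}$$

For $\xi\in F^{2m}$, the point $(0,0,\xi,\xi^{(r)})$ lies in $X$. At these points, (6) gives $f=(\Lambda f)^r$. All values lie in $\mathbb F_{r^2}$, so $\Lambda^2f=f$ there.

Now let $\psi:F^{2m}\to F$ be any function. Represent it by a polynomial and apply $\Lambda^2$ repeatedly. By (7), we obtain a polynomial $f$ such that
$$f(0,0,\xi,\xi^{(r)})=\psi(\xi)\ \text{ for all }\xi,\qquad \|f\|<\theta^{12+1/r}.$$

*Step 4: Codewords.* Give the edge from $\xi$ to $\xi'$ with label $a$ the value $f(a,a^r,\xi,\xi')$. Consider the curves
$$\lambda\mapsto\big(\lambda,\lambda^r,\xi,g(\lambda)^{-1}\xi^{(r)}\big),\qquad
\lambda\mapsto\big(\lambda^r,\lambda,g(\lambda)\xi'^{(r)},\xi'\big).$$
Both lie in $X$ for $|\lambda|\le\theta^{1/r}$. The first depends only on $\xi$ and passes through $(a,a^r,\xi,\xi')$ at $\lambda=a$. The second depends only on $\xi'$ and passes through the same point at $\lambda=a^r$.

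On either curve, $f$ is a polynomial in $\lambda$ over $F$. If its degree is $d$, its absolute value at $|\lambda|=\theta^{1/r}$ is $\theta^{d/r}$. Hence $d\le12r$. The assignment belongs to the space in 3) and agrees with $\psi$ on the $Q^{2m}-1$ edges labeled zero. Since $\psi$ was arbitrary, 3) follows. ∎

For the rest of the paper, $r$ is the least power of $q$ with $r\ge25$. Put $Q=r^2$ and $\kappa=\log_qQ$.

**Corollary 2.** For odd $m$, we can orient the edges of $B$ and replace each by $\kappa$ parallel arcs so that the resulting graph $\Gamma_m$ has the following properties. Its arc network is $4m$-graded. For suitable maps over $\mathbb F_q$, its stationary assignments have dimension at least $\kappa(Q^{2m}-1)$, which is $1/Q$ times the number of arcs.

*Proof:* Split the labels into two sets, each with more than $12r$ elements. Orient one set from left to right and the other from right to left. At each vertex, the entering values determine a polynomial of degree at most $12r$. Thus, on the space in Lemma 4, the leaving values are fixed linear functions of the entering values. Write each value as $\kappa$ symbols of $\mathbb F_q$ to obtain the maps.

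A cycle with fewer than $2m$ arcs lies over a forest in $B$. On an oriented forest, there is a height function that increases by one along each arc. The cycle is therefore balanced. ∎

### B. Loss of the Entire Coding Gain

We now amplify the saving in Corollary 2 while preserving the grading.

**Theorem 3.** For every prime power $q$ and every $\varepsilon>0$, there are constants $\Delta,c,c'>0$ and $\Delta$-sparse networks with arbitrarily large $n$ such that:

1. $N^q_{\rm opt}(\mathcal G,M)\le\varepsilon n$;
2. $\beta(\mathcal G,M,R^\rho)=\beta(\mathcal G,M^\rho,R^\rho)=n$ for every $\rho\le c\log n$;
3. every coverage $R$ in which each receiver hears at most $h$ senders satisfies
$$\beta(\mathcal G,M,R)\ge n\Big(1-c'\,\frac{\log h}{\log n}\Big).$$

*Proof:* Choose $t\ge1$ with $(1-1/Q)^t\le\varepsilon$, and let $m\ge7$ be odd. We take the $t$-fold product of the arc network of $\Gamma_m$. Its messages are the $t$-tuples of arcs, and its senders are the $t$-tuples of vertices. Sender $s$ stores $j$ if $s_k$ stores $j_k$ for every $k\in[t]$. Receiver $i$ knows each $j\ne i$ such that $j_k\in\{i_k\}\cup\mathcal X_{i_k}$ for every $k$.

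The tuple of home senders is a home sender. The network is therefore $\Delta$-sparse with $\Delta=(\kappa Q)^t$. It has $n=(\kappa Q(Q^{2m}-1))^t$ messages, so $m=\Theta(\log n)$.

Let $A$ be the fitting matrix given by Corollary 2. Then $A^{\otimes t}$ fits the product and has rank at most $(1-1/Q)^tn$. This proves 1).

Put $w(s,j)=\sum_kw(s_k,j_k)$. A closed walk in the product projects to a closed walk of the same length in each factor. At the home sender of $i$, each $j\in\mathcal X_i$ has a weight at least that of $i$ in every coordinate, and a larger weight in some coordinate. Hence the product is $4m$-graded. Corollary 1 applies to all radii up to $\rho_0=\lfloor m/2\rfloor-1$, which proves 2).

For 3), first suppose that $h\le\rho_0$. Every sender in $S_i([n])$ is within distance $2h-1$ of $i$ in $H$, so Corollary 1 gives $\beta\ge n$.

Now suppose that $h>\rho_0$, and put $\eta=\log(h\rho_0)/\rho_0$. We prove that
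$$\beta(\mathcal G,M,R)\ge n\Big(1-\frac{4t\log h}{\rho_0}\Big). \tag{8}$$
This is trivial if $\eta>1$. Otherwise, mark each edge of $B$ independently with probability $\eta$. Let $I_0$ consist of the messages with no coordinate over a marked edge. Each message lies outside $I_0$ with probability at most $t\eta$.

Call $i\in I_0$ *bad* if $S_i(I_0)$ contains a sender at distance more than $2\rho_0+1$ from $i$ in $H$. In that case, the distance exceeds $2\rho_0+1$ in some coordinate $k$, because shorter walks in the factors can be padded to a common odd length.

Project a path to this sender, within $S_i\cup I_0$, to coordinate $k$. We obtain a walk in $B$ along unmarked edges. It starts at an endpoint of $i_k$ and reaches distance $\rho_0$ from its start. All its vertices are $k$th coordinates of senders in $S_i$.

Balls of radius $\rho_0$ in $B$ are trees. When the walk first reaches distance $\rho_0$, it has therefore used all $\rho_0$ edges of the unique shortest path from its start to that vertex. There are $t$ choices of coordinate, two choices of start, and at most $h$ choices of end. Thus
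$$\Pr[i\text{ is bad}]\le2th(1-\eta)^{\rho_0}\le2t/\rho_0.$$

Let $I$ be obtained by removing the bad messages from $I_0$. For some marking,
$$n-|I|\le nt\,\frac{\log(h\rho_0)+2}{\rho_0}\le\frac{4nt\log h}{\rho_0},$$
where we used $h>\rho_0\ge2$. Since $S_i(I)\subseteq S_i(I_0)$, part 2) of Corollary 1 applies to $I$. This proves (8), and hence 3). ∎

**Remark 1.** By Proposition 1, these networks also have codelength at most $\varepsilon n$ at radius one if the senders store all messages. Thus the whole gain survives when either storage or coverage is unrestricted. It disappears when both have radius at most $c\log n$.

### C. The Worst-Case Cost at Each Radius

The same construction shows that Theorem 1, with $v=n$, has the right order.

**Theorem 4.** For every prime power $q$, there is $c_q>0$ such that the following holds for all $\Delta\ge3$ and $1\le\rho\le c_qn$. Over all $\Delta$-sparse networks with $n$ messages,
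$$\max P^q_\rho(\mathcal G,M)=\Theta\Big(n\min\Big\{1,\frac{\log(n/\rho)}{\rho}\Big\}\Big).$$
The implied constants depend only on $q$. The lower bound remains valid if arbitrary zero-error codes are allowed under $R^\rho$.

*Proof:* The upper bound follows from Theorem 1 with $v=n$ and from $P^q_\rho\le n$.

For the lower bound, replace each vertex of $\Gamma_m$ by a circuit over $\mathbb F_q$ that computes its linear map. Use addition, copying and scalar multiplication gates, each with at most three incident arcs. By inserting identity gates, give all circuits the same layers $0,\ldots,\ell$. Inputs enter layer $0$, outputs leave layer $\ell$, and every internal arc goes to the next layer. The size of each circuit is bounded in terms of $q$.

Replace each original arc by a directed path of $L$ arcs with identity gates. The resulting arc network is $3$-sparse. It has at most $K_qLQ^{2m}$ messages, where $K_q\ge1$ depends only on $q$. Every stationary assignment of $\Gamma_m$ extends to it. By (4), full coverage saves at least $\kappa(Q^{2m}-1)\ge Q^{2m}$ transmissions.

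A cycle uses each connecting path either entirely or not at all. If it has fewer than $2mL$ arcs, the paths that it uses lie over a forest in $B$. Assign offsets to the circuits so that they increase by $\ell+L$ along each oriented edge of this forest. Offset plus layer, extended along the paths, increases by one on every arc of the cycle. Hence the cycle is balanced, and the network is $4mL$-graded.

Take $L=\lceil4\rho/m\rceil$, so that $8\rho+4<4mL$. By Corollary 1, no code saves anything under $R^\rho$. The number of messages is at most
$$n(m)=5K_qQ^{2m}\max\{1,\rho/m\}.$$

Put $c_q=1/(5K_qQ^2)$. Then $n(1)\le n$, and we may choose the largest odd $m$ with $n(m)\le n$. Since $n<n(m+2)\le Q^4n(m)$, we have
$$Q^{2m}=\Omega\big(n\min\{1,m/\rho\}\big).$$
Also, $n/\rho<5K_qQ^{2m+4}$ gives $m=\Omega(\log(n/\rho))$.

Finally, add receivers with no side information, each with its own sender, until there are exactly $n$ messages. This preserves both the grading and the saving under full coverage. The cost is at least $Q^{2m}$, which proves the lower bound. ∎

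## VI. Conclusions

We studied limited coverage in networks where every receiver has a home sender. Bounded storage and local side information do not make local coverage sufficient. The optimal codelength can rise from at most $\varepsilon n$ to exactly $n$ even at a logarithmic radius, and nonlinear coding does not help. For scalar linear codes over a fixed field, we determined the order of the worst-case cost. We also showed that the cost per receiver vanishes under subexponential growth as the radius increases, and under random storage of bounded degree as the network grows.

Some questions remain. The degree bound in Theorem 3 is very large, and its converse keeps the storage fixed or enlarges it only locally. We do not know whether a similar bound holds when each sender may store an arbitrary bounded set of messages. We also do not know whether Theorem 2 holds when the code under full coverage may use an arbitrarily large alphabet.
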